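# Optimal Quantum Search with Unbounded Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum search program with an unbounded loop decides for itself when to stop, so its running time is random. Fang, Ying and Wu trained one such loop to reduce its expected running time. We determine what is achievable by all zero-error quantum algorithms for unstructured search, with time counted in oracle queries.

Suppose that $k$ of $N$ items are marked and that $k$ is unknown. We show that a distribution is the limit law of $\sqrt{k/N}$ times the running time, as $k\to\infty$ and $k/N\to0$, exactly when its survival function extends to an even entire function of exponential type at most $4$ that equals $1$ at the origin. It follows that the best constant $c$ in a guarantee of $c\sqrt{N/k}+O(1)$ expected queries for all $N$ and $k$ is $c_*=1.00305\ldots$, half of a classical sloshing eigenvalue. It also follows that no algorithm has exponential tails on this scale uniformly in $N$ and $k$. For known $k$, we prove that the constant $(\pi+2)/8$, recently attained by Fang and Heunen, is optimal among all algorithms. The main tool is a synthesis theorem that builds a loop on two index registers from a prescribed distribution of its stopping time.

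## 1 Introduction

Differentiable quantum programming treats the design of an algorithm as an optimization problem. One writes a program with free parameters and trains them. Fang, Ying and Wu [10] developed this approach for unbounded loops, where the running time itself can be the objective. Their leading example is amplitude amplification.

Training gives a good member of a chosen family. It does not tell us which running times other programs could achieve. For search with a fixed number of queries this is understood, since Grover's algorithm [12] is exactly optimal [20]. We answer the question for programs that choose when to stop.

**Search with Unbounded Loops.** Let $p=k/N$ be the fraction of marked items. The loop in Fig. 1 comes from [1, 17]. It alternates a Grover iteration $G$ with a weak test for success, of strength $\vartheta$.

```
while flag = 0 do
    r := G[r];
    r, flag := WeakTest_ϑ[r, flag]
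od
```
*Fig. 1. A weakly measured search loop.*

In [10], $\vartheta$ is trained separately for each $p$. But the usual reason for writing search as a loop is that $p$ is unknown. The standard method for that case, due to Boyer, Brassard, Høyer and Tapp [4], has a bound of about $\frac94p^{-1/2}$ expected iterations. To our knowledge, the best possible constant has not been determined.

**Contributions.** All results concern zero-error algorithms and count oracle queries. The lower bounds allow arbitrary memory and arbitrary measurements.

- A synthesis theorem for unbounded loops (Theorem 4.1). It gives a normal form. Any algorithm that merely *detects* a marked item can be replaced by a Grover loop that *finds* one with probability $1-p$. For every $p$ at once, the loop's running time is within total variation distance $p$ of the algorithm's running time on random inputs of density $p$ (Corollary 4.2). (Sect. 4)
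- A characterization of all limit laws of the rescaled running time when $p$ is unknown and small (Theorem 3.3). (Sect. 3)
- The optimal expected cost for unknown $p$. One program uses at most $c_*p^{-1/2}+4$ expected queries for every $p>0$, where $c_*<1.0031$. As $N\to\infty$, no smaller constant is possible (Theorem 5.1). (Sect. 5)
- The optimal expected cost for known $p$, up to an additive constant (Theorem 5.2). (Sect. 5)
- Case studies giving the best coupling in Fig. 1, the optimal mean square, and an exact integral test for the achievable tails. (Sect. 6)

**Related Work.** For known $p$, restarting Grover's algorithm lowers the expected cost from $0.785\,p^{-1/2}$ to $0.690\,p^{-1/2}$ [4, 20]. The closest work is by Fang and Heunen [9]. Their schedule of weak measurements reaches $\frac{\pi+2}{8}p^{-1/2}$ iterations, matching the infimum of a continuous heuristic, and they also design loops for unknown $p$. The upper bound in Theorem 5.2 is theirs. Our lower bound adds a potential for stopping times to the angle argument of Zalka [20] and of Dohotaru and Høyer [8]. Zalka [21] studies unknown $p$ with small error, up to constant factors.

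Our other lower bounds start from the polynomial method [2]. The synthesis removes one query at a time, as in quantum signal processing [13, 16, 18]. What is added here is the treatment of exits at all times, and a second register that makes every exit usable for finding. Sequences of nonnegative polynomials also describe invariant algorithms for ordered search [11] and classical Bernoulli factories [19].

The extremal problems that we reach are known in analysis. The constant $c_*$ is a rescaling of the monotone one-delta constant [6, 7] and of a sloshing eigenvalue [14]. Our contribution is to show that these problems govern quantum search.

## 2 Challenges and Key Ideas

Table 1 compares the leading coefficients of $p^{-1/2}$ in the expected number of queries.

| | $p$ known | $p$ unknown |
|---|---|---|
| Grover's algorithm [12] | $\pi/4\approx0.785$ | |
| Fig. 1 with the best coupling (Sect. 6.1) | $1/\sqrt2\approx0.707$ | |
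| Restarts [4] | $0.690$ | at most $2.25$ |
| Optimal program | $(\pi+2)/8\approx0.643$ [9] | $c_*\approx1.003$ (Theorem 5.1) |
| Lower bound for all programs | $(\pi+2)/8$ (Theorem 5.2) | $c_*$ (Theorem 5.1) |

*Table 1. Expected cost of zero-error search for small $p$.*

### 2.1 Stopping Disturbs the Remaining Computation

A test for success changes the state of the runs that continue. We therefore cannot choose a good algorithm for each deadline separately and then combine them.

*Our solution:* We specify the probability of exiting at every time and construct the program backward. The states that exit and continue at step $t$ have total squared norm equal to the survival probability at step $t-1$. That probability has lower degree, which forces the leading coefficients to cancel. The cancellation is exactly what allows one query to be undone.

### 2.2 A Program Can Favor Some Values of $p$

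A program may be fast for some $p$ and slow for others, and its rescaled running time need not converge. A lower bound at a single $p$ cannot exceed the cost for known $p$.

*Our solution:* We average over $\log p$. A change of variables turns this into an average over deadlines. At each deadline the survival probability has bounded bandwidth as a function of $\arcsin\sqrt p$. After averaging, the same restriction holds as a function of rescaled *time*.

## 3 Search Programs and Running-Time Laws

### 3.1 Programs and Queries

An input is a string $x\in\{0,1\}^N$. We write
$$k=|x|,\qquad p=k/N,\qquad \theta=\arcsin\sqrt p .$$
A query is the unitary $O_x|i\rangle=(-1)^{x_i}|i\rangle$ for $0\le i\le N$, where $x_0=0$ allows an idle query. This is equivalent to the usual bit oracle.

A program is a quantum while-program in which only the queries depend on $x$. It may depend on $N$ and may use infinite-dimensional variables. Let $T_x$ be the number of queries it makes before terminating. A run that diverges without querying is regarded as making idle queries forever.

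By deferring measurements, we obtain a vector $\varphi_0$ and contractions $C_1,C_2,\dots$, all independent of $x$, such that
$$\varphi_0^x=\varphi_0,\qquad \varphi_t^x=C_tO_x\varphi_{t-1}^x,\qquad \Pr[T_x>t]=\|\varphi_t^x\|^2. \tag{3.1}$$
Our query lower bounds use only (3.1).

**Definition 3.1.** A *detector* is a program that never terminates on $x=0$. A *search program* is a program that outputs an index $i$ with $x_i=1$ whenever it terminates.

Every search program is a detector. A zero-error algorithm that relies on a promise about $k$ becomes a search program if it checks its answer with one more query.

### 3.2 Limit Laws

**Definition 3.2.** A family of programs, one for each $N$, has *running-time law* $X$ if $\sqrt p\,T_x\to X$ in distribution along every sequence of inputs with $k\to\infty$ and $p\to0$.

We write $\hat f(\xi)=\int f(s)e^{-is\xi}\,ds$ and $\operatorname{sinc}y=(\sin y)/y$.

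**Theorem 3.3 (Running-Time Laws).** For a random variable $X$ with values in $[0,\infty)$, the following are equivalent.

1. $X$ is the running-time law of a family of search programs.
2. $X$ is the running-time law of a family of detectors.
3. $\Pr[X>y]=h(y)$ for all $y\ge0$, where $h$ is an even entire function satisfying
$$h(0)=1,\qquad |h(z)|\le e^{4|\operatorname{Im}z|}. \tag{3.2}$$
4. $X$ has density $y\,|\hat f(2y)|^2$ on $(0,\infty)$, where $f\in L^2(\mathbb R)$ vanishes outside $[-1,1]$ and $|\hat f|$ is even.

*Proof.* Clearly (1) implies (2). Appendix A.2 proves that (2) implies (3) and that (3) is equivalent to (4). Sect. 4.2 proves that (3) implies (1). ∎

We call such an $X$ *admissible*, and we call $f$ a *window* for $X$. The next lemma constrains even those programs that have no limit law.

**Lemma 3.4 (Averaging over Scales).** There are distributions $\mathcal D_N$ on nonzero inputs, under which $k\to\infty$ and $p\to0$ in probability, with the following property. For any family of detectors, every sequence $N\to\infty$ has a subsequence along which
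$$\Pr_{x\sim\mathcal D_N}\big[\sqrt p\,T_x>y\big]\to h(y)\quad\text{for all }y>0,$$
where $h$ is an even entire function satisfying (3.2).

*Proof.* See Appendix A.1. ∎

## 4 Synthesis of Unbounded Loops

### 4.1 From Polynomials to a Loop

Let $0<p<1$. Write the uniform superposition and its orthogonal partner as
$$\psi=\sin\theta\,|\mathrm{good}\rangle+\cos\theta\,|\mathrm{bad}\rangle,\qquad
\psi^\perp=\cos\theta\,|\mathrm{good}\rangle-\sin\theta\,|\mathrm{bad}\rangle .$$
The Grover iteration $G=(2|\psi\rangle\langle\psi|-I)O_x$ rotates their plane by $w=2\theta$. Measuring $\psi^\perp$ gives a marked item with probability $1-p$.

Our loop has two index registers $r_1,r_2$, a flag, and a controller. One controller qubit $\sigma\in\{1,2\}$ selects, coherently, the register to be queried. With $P=|\psi\rangle\langle\psi|$, define three *levels* by the projectors
$$\Pi_0=P\otimes I,\qquad \Pi_1=(I-P)\otimes P,\qquad \Pi_2=(I-P)\otimes(I-P).$$
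These do not depend on $x$. Hence $V_t=\sum_\ell\Pi_\ell\otimes V_t^\ell$ costs no query, for any unitaries $V_t^\ell$ on the controller and flag.

```
r1 := ψ;  r2 := ψ;  initialize ctrl;  flag := 0;  t := 0;
while flag = 0 do
    r_σ := G[r_σ];
    t := t + 1;
    r1, r2, ctrl, flag := V_t[r1, r2, ctrl, flag]
od
```
*Fig. 2. The two-register loop. Each iteration makes one query.*

**Theorem 4.1 (Loop Synthesis).** Let $1=q_0\ge q_1\ge\cdots\ge0$ be functions of $w\in\mathbb R$. Suppose that $q_t$ is a polynomial of degree at most $t$ in $\sin^2w$, and that $q_t(0)=1$. Then there are an initial controller state and unitaries $V_t^\ell$ on $O(\log(t+1))$ qubits, depending only on the sequence $(q_t)$, with the following property. Whenever $G$ is a rotation by $w$, the number $\tau$ of iterations in Fig. 2 satisfies
$$\Pr[\tau>t]=q_t(w)\quad\text{for all }t,$$
and on exit $r_1$ is in the state $\psi^\perp$.

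*Outline of the proof.* The details are in Appendix A.3.

1. Write $q_{t-1}-q_t=A_t^2+B_t^2$, with $A_t$ odd in $w$ and $B_t$ even and zero at the origin. These are valid amplitudes for levels 1 and 2. At both levels, $r_1$ holds $\psi^\perp$.
2. Append these exit amplitudes to the surviving state at time $t$, and undo one query.
3. Repeat down to time $0$, and remove the finite horizon by compactness. ∎

**Corollary 4.2 (Normal Form).** Given a detector, let $Q_t(p)$ be the probability that $T_x>t$ when each item is marked independently with probability $p$. There is one loop of the form in Fig. 2 that, on every input with marked fraction $p\in(0,1)$, satisfies
$$\Pr[\tau>t]=(1-p)\,Q_t(p)+p\,Q_t(1-p)$$
and exits with $\psi^\perp$ in $r_1$.

*Proof.* By (3.1), $Q_t$ has degree at most $2t$. The right side has degree at most $2t+1$ and is invariant under $p\mapsto1-p$. It is therefore a polynomial of degree at most $t$ in $4p(1-p)=\sin^2w$. The other hypotheses of Theorem 4.1 hold because $Q_t$ is a survival probability with $Q_0=1$ and $Q_t(0)=1$. ∎

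### 4.2 From a Law to a Search Program

Let $X$ and $h$ satisfy condition (3) of Theorem 3.3, and put
$$q_t(w)=\sum_{n\in\mathbb Z}\operatorname{sinc}^2(w+n\pi)\;h\!\left(\frac{t(w+n\pi)}2\right). \tag{4.1}$$
The function $y\mapsto\operatorname{sinc}^2(y)\,h(ty/2)$ is integrable and has exponential type at most $2t+2$. Its Fourier transform is continuous and vanishes outside the open interval $(-2t-2,2t+2)$. Its $\pi$-periodization $q_t$ therefore contains only the frequencies $2j$ with $|j|\le t$. Since $q_t$ is even, it is a polynomial of degree at most $t$ in $\sin^2w$.

The weights $\operatorname{sinc}^2(w+n\pi)$ sum to $1$, and $h$ is nonincreasing on $[0,\infty)$. So Theorem 4.1 applies. The resulting $\tau$ is distributed as $\lceil 2X/|w+n\pi|\rceil$, where $n$ is drawn with these weights, independently of $X$. In particular, for $w=2\theta$ with $0<\theta<\pi/2$,
$$\tau\ \text{is stochastically at most}\ \lceil X/\theta'\rceil,\qquad\theta'=\min(\theta,\tfrac\pi2-\theta). \tag{4.2}$$

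Let $\mathrm{Search}(X)$ repeat the following round until it finds a marked item.

1. Query a uniformly random index.
2. Run the loop.
3. Measure $r_1$ and query the outcome.

As $p\to0$, with probability tending to $1$ we have $n=0$ and success at step 3 of the first round. Hence $\sqrt p\,T_x\to X$. This proves that (3) implies (1) in Theorem 3.3.

**Lemma 4.3.** For every $x\ne0$, the program $\mathrm{Search}(X)$ satisfies $\mathbb E\,T_x\le\mathbb E X/\sqrt p+4$.

*Proof.* For $p=1$ we have $T_x=1$. Otherwise a round fails with probability $p(1-p)$, so (4.2) gives
$$\mathbb E\,T_x\le\frac{1+(1-p)(\mathbb EX/\theta'+2)}{1-p+p^2}.$$
If $p\le\frac12$, then $\theta'\ge\sqrt p$, and the bound is at most $\frac43+\mathbb EX/\sqrt p+2$. If $p>\frac12$, then $\theta'\ge\sqrt{1-p}$, and it is at most $\frac43(2+\mathbb EX/\sqrt2)\le\mathbb EX+4$. ∎

The construction uses only the oracle and a preparation of $\psi$ with its inverse. It therefore applies to general amplitude amplification as well.

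## 5 Query Complexity and Implementation

### 5.1 Unknown Number of Marked Items

In terms of the window, the expected running time is a Rayleigh quotient. Define
$$\nu=\min_{0\ne f\in H_0^1(-1,1)}\frac{\int\xi^2|\hat f(\xi)|^2\,d\xi}{\int|\xi|\,|\hat f(\xi)|^2\,d\xi},\qquad c_*=\frac\nu2. \tag{5.1}$$

**Theorem 5.1 (Optimal Search, Unknown $k$).** For every $N$ there is a search program such that
$$\mathbb E\,T_x\le c_*\sqrt{N/|x|}+4\quad\text{for all }x\ne0 .$$
Conversely, every family of detectors satisfies
$$\liminf_{N\to\infty}\ \max_{x\ne0}\ \sqrt{|x|/N}\;\mathbb E\,T_x\ \ge\ c_*,$$
and this remains true if a fixed constant is subtracted from $\mathbb E\,T_x$. Moreover, $c_*\le561\pi/1757<1.0031$.

*Proof.* See Appendix A.4. ∎

The last bound comes from the window $f(s)=(1-s^2)(11-5s^2)$.

For further digits we rely on the literature, and no proof below depends on them. The number $\nu$ is the fundamental sloshing eigenvalue of a half-space with a strip aperture of half-width one. Its computed value is $2.006119\ldots$ [14], which gives $c_*=1.00305\ldots$. Equivalently, $4c_*/\pi$ is the least integral of a nonnegative, radially decreasing function of exponential type $2\pi$ with value $1$ at the origin. That constant is proved in [7] to lie between $1.2750$ and $1.27714$.

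### 5.2 Known Number of Marked Items

**Theorem 5.2 (Optimal Search, Known $k$).** Let $1\le k\le N$ and $\theta=\arcsin\sqrt{k/N}$. On a uniformly random input of weight $k$, every detector satisfies
$$\mathbb E\,T_x\ge\frac{\pi+2}{8\theta}.$$
Some search program, depending on $k$, uses at most $\frac{\pi+2}{8\theta}+O(1)$ expected queries on every input of weight $k$.

*Proof.* See Appendix A.5. ∎

The lower bound is not asymptotic, and it includes $k=1$. Together, the two theorems show that ignorance of $k$ costs an asymptotic factor of $8c_*/(\pi+2)\approx1.56$.

### 5.3 The Memory of the Controller

Theorem 4.1 makes no claim that the unitaries $V_t^\ell$ have small circuits. However, a fixed finite list of controller unitaries is enough to approach the optimum.

**Proposition 5.3.** For every $\varepsilon\in(0,1)$ there is a family of search programs with $\limsup_{p\to0}\sqrt p\,\mathbb E\,T_x\le c_*+\varepsilon$. It uses two index registers, classical counters and randomness, and a controller of $O(1/\varepsilon)$ qubits. The controller unitaries come from a finite list that depends only on $\varepsilon$.

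*Proof.* See Appendix A.6. ∎

Some unbounded variable is necessary. To state this, we use the model of amplitude amplification in [10, Sect. 6.1], where $\psi$ is prepared by rotating a qubit through $\theta$.

**Proposition 5.4.** Fix a while-program with a finite-dimensional state space, in which $\theta$ enters only through qubit rotations by integer multiples of $\theta$. Let $E(\theta)$ be the expected number of these rotations that it executes. If $E(0)=\infty$, then there is $c>0$ such that $E(\theta)\ge c/\theta^2$ for all sufficiently small $\theta\ne0$.

*Proof.* See Appendix A.7. ∎

Thus a fixed finite-dimensional search loop in this model has at best the classical scaling $1/p$ as $p\to0$, however its parameters were trained.

## 6 Case Studies

### 6.1 Parameterized Amplitude Amplification

In the instance of Fig. 1 trained in [10], continuing the loop multiplies the marked amplitude by $\kappa=\cos(\vartheta/4)$. The best coupling, which is left undetermined there, has a closed form.

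**Proposition 6.1.** Let $0<p<1$ and $|\kappa|<1$. Put $\lambda=\frac{1-\kappa}{1+\kappa}$ and $\beta=\frac{1-4p+8p^2}{2p}$. The expected number of iterations is
$$\frac1{2\lambda}+\frac{\beta\lambda}2-\frac12+2p .$$
Its minimum is $\sqrt\beta-\frac12+2p$, attained at $\vartheta=8\arctan\beta^{-1/4}$.

*Proof.* See Appendix A.8. ∎

After multiplication by $\sqrt p$, the minimum is $0.6451$ at $p=1/100$ and $0.6889$ at $p=1/900$. The trained values in [10], measured with a truncated counter, are $0.6499$ and $0.6934$. The limit as $p\to0$ is $1/\sqrt2$, about ten percent above the optimum of Theorem 5.2.

### 6.2 Mean-Square Running Time

Theorem 3.3 reduces other objectives to extremal problems in the same way. The problem that arises for the mean square belongs to the family studied in [5].

**Proposition 6.2.** The least value of $(\mathbb EX^2)^{1/2}$ over all running-time laws is $j_0/2=1.2024\ldots$, where $j_0$ is the first positive zero of the Bessel function $J_0$.

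*Proof.* See Appendix A.9. ∎

### 6.3 Tails

Classical random sampling has exponential tails on the scale $1/p$, with no knowledge of $p$. Restarted Grover search has exponential tails on the scale $p^{-1/2}$ when $p$ is known. These two advantages cannot be combined.

**Theorem 6.3 (Achievable Tails).** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a running-time law with $\Pr[X>y]=O(e^{-\omega(y)})$ if and only if
$$\int_1^\infty\frac{\omega(y)}{y^2}\,dy<\infty .$$
If the integral diverges, then no family of detectors satisfies $\Pr[\sqrt p\,T_x>y]\le Ce^{-\omega(y)}$ with one constant $C$ for all $N$, all $x\ne0$ and all $y>0$.

*Proof.* See Appendix A.10. ∎

For example, a limit law can have tails $\exp(-y/\ln^2y)$, but it cannot have tails $\exp(-cy/\ln y)$ for any $c>0$.

## A Detailed Proofs

We use the Paley–Wiener theorem and the following classical facts (see [3]).

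- **(F1)** If $h$ has exponential type at most $a$ and $|h|\le1$ on $\mathbb R$, then $|h(z)|\le e^{a|\operatorname{Im}z|}$. If also $h\not\equiv0$, then $\int_{\mathbb R}\frac{\ln|h(y)|}{1+y^2}\,dy>-\infty$.
- **(F2)** (Fejér–Riesz) A nonnegative cosine polynomial of degree at most $t$ in $\alpha$ equals $|\sum_{j=0}^t\gamma_je^{ij\alpha}|^2$ for some real $\gamma_j$.
- **(F3)** (Krein–Akhiezer) If $g$ has exponential type at most $2a$ and is nonnegative and integrable on $\mathbb R$, then $g=|F|^2$ on $\mathbb R$ for some $F$ of exponential type at most $a$.

### A.1 Proof of Lemma 3.4

Let $a=N^{-1/4}$, $b=N^{-1/8}$ and $L=\ln(b/a)$. Draw $\phi\in[a,b]$ with density $1/(L\phi)$, and mark each item independently with probability $\sin^2\phi$. Since $Na^2\to\infty$ and $b\to0$, we have $k\to\infty$, $p\to0$ and $\sqrt p/\phi\to1$ in probability. Let $\mathcal D_N$ be the law of $x$ conditioned on $x\ne0$, an event whose probability tends to $1$.

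Let $S_t(\phi)=\Pr[T_x>t\mid\phi]$. By (3.1), $\|\varphi_t^x\|^2$ is a multilinear polynomial of degree at most $2t$ in $x$. So $S_t$ is a polynomial of degree at most $2t$ in $\sin^2\phi$. It is even, takes values in $[0,1]$ on $\mathbb R$, and has $S_t(0)=1$. By (F1), $|S_t(z)|\le e^{4t|\operatorname{Im}z|}$. Therefore
$$h_N(z)=\frac1L\int_{1/b}^{1/a}S_{\lfloor s\rfloor}(z/s)\,\frac{ds}s$$
is even and entire, and it satisfies (3.2).

For $y>0$, the substitution $s=y/\phi$ gives
$$\Pr[\phi\,T_x>y]=\frac1L\int_a^bS_{\lfloor y/\phi\rfloor}(\phi)\,\frac{d\phi}\phi=\frac1L\int_{y/b}^{y/a}S_{\lfloor s\rfloor}(y/s)\,\frac{ds}s .$$
This differs from $h_N(y)$ by at most $2|\ln y|/L$, which tends to $0$.

By Montel's theorem, a subsequence of the $h_N$ converges locally uniformly to an even entire $h$ satisfying (3.2). Since $h$ is continuous and $\sqrt p/\phi\to1$ in probability, the limit is unchanged when we replace $\phi$ by $\sqrt p$ and condition on $x\ne0$. ∎

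### A.2 Remaining Implications of Theorem 3.3

*(2) implies (3).* The convergence in Definition 3.2 holds along every sequence, so it is uniform as $k\to\infty$ and $p\to0$. Hence $\sqrt p\,T_x\to X$ under $\mathcal D_N$ too. By Lemma 3.4, the survival function of $X$ agrees with a function $h$ as in (3) at all its positive continuity points. By right-continuity they agree on $[0,\infty)$.

*(3) implies (4).* The function $g(z)=-h'(z)/z$ is even and entire, of type at most $4$. It is nonnegative on $\mathbb R$, and $yg(y)$ is the density of $X$. In particular $g$ is integrable. By (F3), $g=|F|^2$ with $F\in L^2$ of type at most $2$. By Paley–Wiener, $F(y)=\hat f(2y)$ with $f$ supported in $[-1,1]$.

*(4) implies (3).* The function $|\hat f(2y)|^2$ extends to an even entire function $g$ of type at most $4$. Put $h(z)=1-\int_0^zyg(y)\,dy$. Then $h$ is even, has type at most $4$, and takes values in $[0,1]$ on $\mathbb R$. Now (F1) gives (3.2). ∎

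### A.3 Proof of Theorem 4.1

Define real spaces of functions of $w$ by
$$\begin{aligned}
\mathcal T_t^0&=\operatorname{span}\{\cos jw:0\le j\le t,\ j\equiv t\bmod2\},\\
\mathcal T_t^1&=\operatorname{span}\{\sin jw:0\le j\le t,\ j\equiv t\bmod2\},\\
\mathcal T_t^2&=\{u\in\mathcal T_t^0:u(0)=0\}.
\end{aligned}$$
Multiplication by $\cos w$ maps $\mathcal T_t^\ell$ into $\mathcal T_{t+1}^\ell$. Multiplication by $\sin w$ maps $\mathcal T_t^0$ into $\mathcal T_{t+1}^1$, and $\mathcal T_t^1$ into $\mathcal T_{t+1}^2$.

A *triple of degree $t$* is $a=(a^0,a^1,a^2)$, where $a^\ell$ is a finite vector of functions in $\mathcal T_t^\ell$. We put $|a|^2=\sum_\ell\|a^\ell\|^2$.

Write $a\sim a'$ if, for each $\ell$, the Fourier coefficient vectors of $a^\ell$ and $a'^\ell$ have the same Gram matrix. After padding with zeros, this holds exactly when the triples are related by three orthogonal maps, one for each level, that do not depend on $w$.

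A *layout of degree $t$* is a triple $b=(b^0,\,b^1_1\oplus b^1_2,\,b^2)$ of degree $t$ whose four blocks take values in $\mathbb R^{t+2}$. It represents the state
$$|\psi,\psi\rangle|1\rangle b^0+|\psi^\perp,\psi\rangle\big(|1\rangle b_1^1+|2\rangle b_2^1\big)+|\psi^\perp,\psi^\perp\rangle|2\rangle b^2,$$
where the middle ket is $\sigma$. Let
$$R_w(u,v)=(u\cos w-v\sin w,\ u\sin w+v\cos w).$$
The query in Fig. 2 applies $R_w$ to the pair $(b^0,b_1^1)$ and to the pair $(b_2^1,b^2)$. Call the result $\mathsf Qb$. It satisfies $|\mathsf Qb|^2=|b|^2$.

**Lemma A.1 (Undoing a Query).** Let $a$ be a triple of degree $t\ge1$ such that $|a|^2$ has no $\cos2tw$ term. Then $a\sim\mathsf Qb$ for some layout $b$ of degree $t-1$.

*Proof.* Let $E_0$ and $E_2$ be the coefficients of $\cos tw$ in $a^0$ and $a^2$. Let $E_1$ be the coefficient of $\sin tw$ in $a^1$. Put $e_\ell=\|E_\ell\|$. The coefficient of $\cos2tw$ in $|a|^2$ is $(e_0^2-e_1^2+e_2^2)/2$, so
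$$e_1^2=e_0^2+e_2^2 .$$

Each $a^\ell$ has at most $t+1$ coefficient vectors. We can therefore embed their spans isometrically into $\mathbb R^{t+1}$, $\mathbb R^{t+1}\oplus\mathbb R^{t+1}$ and $\mathbb R^{t+1}$, respectively. For a fixed unit vector $\mathbf v$, choose the embeddings so that
$$E_0=e_0\mathbf v,\qquad E_1=e_0\mathbf v\oplus e_2\mathbf v,\qquad E_2=-e_2\mathbf v .$$
Up to terms of frequency at most $t-2$, we then have
$$(a^0,a_1^1)=e_0\,(\mathbf v\cos tw,\ \mathbf v\sin tw),\qquad(a_2^1,a^2)=e_2\,(\mathbf v\sin tw,\ -\mathbf v\cos tw).$$

Define $b$ by applying $R_{-w}$ to both pairs. By the multiplication rules, its coordinates at level $\ell$ lie in $\mathcal T_{t+1}^\ell$. The rotation replaces $t$ by $t-1$ in the displayed terms. It takes the remaining terms to frequencies at most $t-1$. So $b$ is a layout of degree $t-1$. ∎

*Exit amplitudes.* The function $q_{t-1}-q_t$ is a nonnegative cosine polynomial of degree at most $t$ in $2w$. By (F2),
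$$q_{t-1}-q_t=\Big|\sum_{j=0}^t\gamma_je^{i(2j-t)w}\Big|^2=B_t^2+A_t^2,$$
where $B_t\in\mathcal T_t^0$ and $A_t\in\mathcal T_t^1$ are the real and imaginary parts of the sum. The left side vanishes at $w=0$, so $B_t\in\mathcal T_t^2$. Thus $d_t=(0,A_t,B_t)$ is a triple of degree $t$.

*Finite horizon.* We seek layouts $b_t$ of degree $t$ satisfying
$$|b_t|^2=q_t,\qquad \mathsf Qb_{t-1}\sim b_t\oplus d_t. \tag{A.1}$$
Fix a horizon $n$. Factoring $q_n$ by (F2) gives a layout $b_n$ supported on levels 0 and 1.

Given $b_t$, the triple $b_t\oplus d_t$ has squared norm $q_{t-1}$, which has no $\cos2tw$ term. Lemma A.1 therefore supplies $b_{t-1}$. This solves (A.1) for all $t\le n$.

*Infinite horizon.* For each $t$, the layouts of degree $t$ with $|b_t|^2=q_t$ form a compact subset of a finite-dimensional space that does not depend on $n$. The conditions (A.1) are closed. A diagonal subsequence of the finite solutions therefore converges to a solution for all $t$.

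*The program.* The layout $b_0$ is a constant unit vector at level 0, and we use it as the initial state. By (A.1), there are orthogonal maps $V_t^\ell$ that send $\mathsf Qb_{t-1}$ with flag $0$ to the sum of $b_t$ with flag $0$ and $d_t$ with flag $1$. They act in dimension $4(t+2)$.

By induction, the surviving state after $t$ iterations is $b_t$, so $\Pr[\tau>t]=q_t$. The exiting state is $d_t$. It has no level-0 component, so $r_1$ holds $\psi^\perp$. ∎

### A.4 Proof of Theorem 5.1

*The variational problem.* The space $H_0^1(-1,1)$ embeds compactly in $H^{1/2}(\mathbb R)$, so the minimum in (5.1) is attained. Both quadratic forms split over the real and imaginary parts of $f$, so there is a real minimizer.

If $X$ has window $f$, then
$$\mathbb EX=\frac{\int_0^\infty y^2|\hat f(2y)|^2dy}{\int_0^\infty y\,|\hat f(2y)|^2dy}=\frac12\cdot\frac{\int\xi^2|\hat f|^2\,d\xi}{\int|\xi|\,|\hat f|^2\,d\xi}.$$
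This is finite exactly when $f\in H_0^1(-1,1)$. Hence $\mathbb EX\ge c_*$ for every admissible $X$.

*Upper bound.* A real minimizer has even $|\hat f|$. After normalization it is the window of an admissible $X$ with $\mathbb EX=c_*$. Apply Lemma 4.3.

*Lower bound.* Suppose that $\mathbb E\,T_x\le C/\sqrt p+C'$ for all $x\ne0$, along some sequence $N\to\infty$. Under $\mathcal D_N$ we then have $\mathbb E[\sqrt p\,T_x]\le C+o(1)$.

Take $h$ from Lemma 3.4. By Fatou's lemma, $\int_0^\infty h\le C$. As a limit of survival functions, $h$ is nonnegative and nonincreasing on $[0,\infty)$, so it tends to $0$. It is therefore the survival function of an admissible $X$, and $C\ge\mathbb EX\ge c_*$.

*The explicit window.* For real $f$, the derivative $u=f'$ has mean zero, and the quotient in (5.1) equals
$$\frac{\pi\|u\|_2^2}{I(u,u)},\qquad I(u,v)=-\iint\ln|s-s'|\,u(s)v(s')\,ds\,ds' .$$
For the Legendre polynomials $P_1$ and $P_3$, direct integration gives
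$$I(P_1,P_1)=1,\qquad I(P_1,P_3)=-\tfrac19,\qquad I(P_3,P_3)=\tfrac16 .$$
The derivative of $(1-s^2)(11-5s^2)$ is proportional to $u=P_1-\frac25P_3$. For this $u$ we have $\|u\|_2^2=\frac{374}{525}$ and $I(u,u)=\frac{251}{225}$. Hence $\nu\le1122\pi/1757$. ∎

### A.5 Proof of Theorem 5.2

*Lower bound.* Regard $\Psi_t=(\varphi_t^x)_x$ as a vector in $L^2$ of the uniform distribution on inputs of weight $k$. Let $\Psi_t^0$ be the constant function with value $\varphi_t^0$, the state on the zero input. For a detector, $\|\Psi_t^0\|=1$. Put
$$S_t=\|\Psi_t\|^2=\Pr[T_x>t],\qquad u_t=\operatorname{Re}\langle\Psi_t^0,\Psi_t\rangle .$$
Then $S_0=u_0=1$.

For $S\ge u^2$, define the potential $W(u,S)=S\,v(\alpha)$, where $\alpha=\arccos(u/\sqrt S)$ and
$$v(\alpha)=\begin{cases}\frac\pi4+\frac12-\alpha,&0\le\alpha\le\frac\pi4,\\[2pt] \cos^2\alpha,&\frac\pi4\le\alpha\le\frac\pi2,\\[2pt] 0,&\frac\pi2\le\alpha\le\pi.\end{cases}$$
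Set $W(0,0)=0$. The function $v$ is nonincreasing and $1$-Lipschitz.

For fixed $u$, the potential is nonincreasing in $S$. Indeed, it is $0$ when $u\le0$, and it is $u^2$ when $u>0$ and $S\ge2u^2$. In the remaining range,
$$\partial_SW=\tfrac\pi4+\tfrac12-\alpha-\tfrac12\cot\alpha .$$
This expression increases on $(0,\pi/4]$ and vanishes at $\pi/4$, so it is nonpositive.

Consider the query $O=\bigoplus_xO_x$. Each index is marked with probability $p$, so
$$\langle\Psi^0_{t-1},O\Psi^0_{t-1}\rangle\ge1-2p=\cos2\theta .$$
By the triangle inequality for angles, the query increases $\alpha$ by at most $2\theta$. It preserves $S$, so it lowers $W$ by at most $2\theta S_{t-1}$.

Next consider $C_t$. This contraction preserves the norm of $\varphi_{t-1}^0$, so $C_t^\dagger C_t\varphi_{t-1}^0=\varphi_{t-1}^0$. It therefore preserves $u$. It does not increase $S$, so it does not lower $W$.

If $\mathbb E\,T_x=\sum_tS_t$ is finite, then $W(u_t,S_t)\to0$. Summing over $t$ gives
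$$2\theta\,\mathbb E\,T_x\ge W(1,1)=\frac{\pi+2}4 .$$

*Upper bound (after [9]).* For $\theta>\pi/8$, classical sampling costs $O(1)$. Otherwise start from $\psi$ and iterate $G$. Whenever the surviving state makes an angle $\alpha>\pi/4$ with $\psi$, perform the measurement whose "continue" operator is $P+(\cot\alpha)(I-P)$. This returns the angle to $\pi/4$, and the other outcome leaves $\psi^\perp$.

After the first $\lceil\pi/(8\theta)\rceil$ iterations, each further iteration exits with probability $1-2\cos^2(\frac\pi4+2\theta)=\sin4\theta$. Measure and check the result, and restart on failure. The expected cost is at most
$$\frac{\pi/(8\theta)+2+1/\sin4\theta}{1-p}=\frac{\pi+2}{8\theta}+O(1).\qquad∎$$

### A.6 Proof of Proposition 5.3

Let $X$ be admissible with $\mathbb EX=c_*$. Fix a large integer $\Lambda$, and put $R=\lceil8\ln\Lambda\rceil\le\Lambda$. Draw $U$ uniformly from $[0,1)$, and set $m_j=\lceil\Lambda^{j+U}\rceil$.

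Replace step 2 of $\mathrm{Search}(X)$ by the following stages $j=0,1,\dots$. Stop as soon as $\psi^\perp$ is obtained.

- **(a)** Run at most $\Lambda^3$ iterations of the loop for $X$, with $G^{m_j}$ in place of $G$.
- **(b)** Make $R$ trials as in [4]. In each, apply $G^i$ to $\psi$, with $i$ uniform in $\{0,\dots,M-1\}$ and $M=\Lambda^2m_j$. Then measure $\{P,I-P\}$.

Only the first $\Lambda^3$ controller steps are used, so the controller has $O(\log\Lambda)$ qubits.

Assume $\theta\le\Lambda^{-4}$. A trial succeeds with probability at least $\frac12-\frac1{2M\sin2\theta}$, which is at least $\frac14$ if $M\theta\ge2$. In that case part (b) fails with probability at most $\Lambda^{-2}$.

Choose $J$ so that $a=\Lambda^{J+U+3}\theta$ lies in $[2,2\Lambda)$. Then $\ln a$ is uniform on an interval of length $\ln\Lambda$, and
$$a\Lambda^{j-J-3}\le m_j\theta\le2a\Lambda^{j-J-3}.$$
Condition on $a$, and measure cost in units of $1/\theta$. We have three estimates.

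- Stage $j$ costs at most $4a\Lambda^{j-J}$, and its part (b) costs at most $2Ra\Lambda^{j-J-1}$. So the stages before $J$ cost $O(a/\Lambda)$ in total.
- For $j\in\{J,J+1\}$ we have $m_j\theta\le4/\Lambda$. By (4.2) and Markov's inequality, part (a) has expected cost at most $c_*+4/\Lambda$ and fails with probability at most $c_*/(a\Lambda^{j-J})$.
- For $j\ge J+1$ we have $M\theta\ge2$. So once part (a) of stage $J+1$ has failed, the remaining expected cost is at most $2Ra+\sum_{i\ge1}4a\Lambda^{i+1}\Lambda^{-2i}=O(Ra)$.

The total expected cost is therefore at most
$$O\!\Big(\frac a\Lambda\Big)+c_*+\frac{c_*}a\Big(\frac{2Ra}\Lambda+O(1)+\frac{c_*}{a\Lambda}\,O(Ra)\Big)=c_*+O\!\Big(\frac a\Lambda+\frac1a+\frac R\Lambda\Big).$$
Averaging over $a$ gives $c_*+O(1/\ln\Lambda)$. Steps 1 and 3 and the restarts do not affect the limit as $p\to0$. Take $\Lambda=\exp(\Theta(1/\varepsilon))$. ∎

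### A.7 Proof of Proposition 5.4

Include the program location in the state. One execution step is then a trace-nonincreasing map $\mathcal E_\theta$ on a finite-dimensional space. It is defined for all real $\theta$, and its entries are trigonometric polynomials.

Let $\Pi$ project onto the locations of the rotations, and let $\rho$ be the initial state. Then
$$E(\theta)=\lim_{z\uparrow1}\sum_{t\ge0}z^t\operatorname{tr}\big(\Pi\,\mathcal E_\theta^t(\rho)\big).$$
By Fatou's lemma, $E(\theta)\to\infty$ as $\theta\to0$.

By Cramer's rule, the series is a rational function of $z$ and $\zeta=\tan(\theta/2)$. Write it as $(1-z)^{-r}A(z,\zeta)/B(z,\zeta)$, where $A(1,\cdot)$ and $B(1,\cdot)$ are nonzero polynomials. Neither vanishes at any sufficiently small $\zeta\ne0$.

If $r>0$, then $E=\infty$ at those points. If $r<0$, then $E=0$ there, which is impossible. If $r=0$, then $E$ agrees there with a rational function that tends to $+\infty$ on both sides of $0$. Its pole has even order, hence order at least $2$. ∎

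### A.8 Proof of Proposition 6.1

Work in the basis (bad, good), with $D=\operatorname{diag}(1,\kappa)$. The matrix $DG$ is a contraction. An eigenvector with eigenvalue of modulus one would have to lie on the bad axis both before and after $G$. This is impossible, since $\sin2\theta\ne0$.

Hence, with $\psi_t=(DG)^t\psi$, the sum $\rho=\sum_{t\ge0}\psi_t\psi_t^{\mathsf T}$ converges. The expected number of iterations is $\operatorname{tr}\rho$.

Write $G\rho G^{\mathsf T}=\begin{pmatrix}d+Z&Y/2\\Y/2&d\end{pmatrix}$. The trace and the traceless part of the equation $\rho=\psi\psi^{\mathsf T}+DG\rho G^{\mathsf T}D$ give
$$d=\frac1{1-\kappa^2},\qquad (Z+iY)e^{-4i\theta}=e^{2i\theta}+1+Z+i\kappa Y .$$
Multiplying the second equation by $e^{2i\theta}$ and separating real and imaginary parts, we find
$$Y=\frac{\cos4\theta+\cos2\theta}{(1+\kappa)\sin2\theta},\qquad Z=\frac{(1-\kappa)Y\cos2\theta}{2\sin2\theta}-\cos2\theta-\frac12 .$$
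Substituting $\cos2\theta=1-2p$ into $\operatorname{tr}\rho=2d+Z$ gives the stated formula. It is minimized at $\lambda=\beta^{-1/2}$, and $\lambda=\tan^2(\vartheta/8)$. ∎

### A.9 Proof of Proposition 6.2

Let $X$ have density $y|F(y)|^2$, where $F(y)=\hat f(2y)$, and suppose that $\mathbb EX^2<\infty$. Write $F(y)=A(y)+yB(y)$ with $A$ and $B$ even and entire. Since $|F|$ is even, $|F|^2=|A|^2+y^2|B|^2$ on $\mathbb R$.

On $\mathbb R^2$, set
$$\Phi_0(\xi)=A(|\xi|),\qquad \Phi_1(\xi)=(\xi_1+i\xi_2)B(|\xi|).$$
These extend to entire functions on $\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, they are bounded by a polynomial times $e^{2|\operatorname{Im}\xi|}$. Polar coordinates give
$$\int\big(|\Phi_0|^2+|\Phi_1|^2\big)=2\pi,\qquad\int|\xi|^2\big(|\Phi_0|^2+|\Phi_1|^2\big)=2\pi\,\mathbb EX^2 .$$

By Paley–Wiener, $\Phi_0$ and $\Phi_1$ are Fourier transforms of functions in $H_0^1$ of the disc of radius $2$. The lowest Dirichlet eigenvalue of that disc is $j_0^2/4$, so $\mathbb EX^2\ge j_0^2/4$.

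Equality holds for the transform of the ground state, $F(y)\propto J_0(2y)/(j_0^2-4y^2)$. This function is even, square integrable and of type $2$, so it defines an admissible law. ∎

### A.10 Proof of Theorem 6.3

Suppose that a running-time law or a family of detectors has the stated tail bound. Theorem 3.3 or Lemma 3.4, respectively, gives an entire $h$ satisfying (3.2) with $0\le h(y)\le Ce^{-\omega(y)}$ for $y>0$. By (F1), the integral of $\omega(y)/y^2$ converges.

For the converse we use Ingham's product construction [15]. Let $y_j=\inf\{y\ge1:\omega(y)\ge j\}$, which may be infinite. Then
$$\sum_{j\ge1}\frac1{y_j}=\int_1^\infty\frac{\#\{j:y_j<y\}}{y^2}\,dy\le\int_1^\infty\frac{\omega(y)}{y^2}\,dy<\infty .$$
Choose $J$ with $\sum_{j>J}e/y_j\le1$, and put
$$F(z)=\operatorname{sinc}^2(z/2)\prod_{j>J}\operatorname{sinc}(ez/y_j).$$
This function is even, entire and nonzero, and it has type at most $2$.

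For $y\ge1$, every factor with $J<j\le\omega(y)$ has modulus at most $1/e$. Hence
$$|F(y)|\le\operatorname{sinc}^2(y/2)\,e^{J+1-\omega(y)} .$$
By Paley–Wiener, the density proportional to $yF(y)^2$ satisfies condition (4) of Theorem 3.3. Since $\omega$ is nondecreasing, its tail beyond $y$ is $O(e^{-2\omega(y)})$. ∎
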